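\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\ib}{\boldsymbol{b}}
\newcommand{\ic}{\boldsymbol{c}}
\newcommand{\id}{\boldsymbol{d}}
\newcommand{\iM}{\boldsymbol{M}}
\newcommand{\st}{\ \text{ subj.\ to }\ }
\newcommand{\ER}{\exists\R}
\DeclareMathOperator{\im}{im}

\title{Optimal Value Sets and Rational Scenarios\\ in Interval Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval linear program is a family of linear programs, called scenarios, whose coefficients vary independently in closed intervals. We determine exactly which sets of finite optimal values occur for rational data. They are the finite unions of intervals whose closed ends are rational and whose open ends are algebraic or infinite. Every closed end is the objective value of a basis, not necessarily feasible, of a scenario formed from interval endpoints. In particular, the worst finite optimal value is a rational number of polynomial size if it is attained, and can be any real algebraic number if it is not.

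The same method shows that every scenario with a nonzero duality gap is a limit of rational scenarios with a nonzero duality gap, and that every rational optimal value is attained by a rational scenario. Unboundedness is different. For equations with nonnegative variables it may occur only in irrational scenarios, and deciding whether it occurs is complete for the existential theory of the reals. This settles an open case of Garajov\'a and Hlad\'ik.
\end{abstract}

\section{Introduction}

A basic question about a linear program with interval data is which optimal values it can have. The two extreme values are well understood, see Rohn~\cite{Rohn} and the survey~\cite{Survey}. They carry little information, however, once a single scenario is infeasible or unbounded. Moreover, the values between them need not all occur.

The difficulty is that a finite optimal value is certified by a primal vector and a dual vector \emph{for the same matrix}. The usual linearization of an interval system chooses the matrix to suit one vector, so it does not apply. Novotn\'a, Hlad\'ik and Masa\v{r}\'ik~\cite{NHM} met the same obstacle for the duality gap, which is certified by a primal ray and a dual ray of one matrix. They pointed out that a scenario with a nonzero gap might involve arbitrary real numbers.

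We show that these nonlinear primal--dual systems retain a basic feature of linear programming: either some coefficients can be moved in both directions, or all of them are given by Cramer's rule. From this alternative we derive that irrational scenarios are never needed to exhibit a duality gap. Together with a matching construction, it gives a complete description of the possible sets of finite optimal values.

\subsection{Problem formulation}

An interval matrix is a set $\iA=\{A:\underline A\le A\le\overline A\}$, and interval vectors are defined likewise. Fix a set $R_+$ of row indices and a set $S_+$ of column indices. An \emph{interval linear program} (ILP) is the family of programs
\begin{equation}\label{eq:primal}
\min\ c^\top x\st (Ax)_i\le b_i\ (i\in R_+),\quad (Ax)_i=b_i\ (i\notin R_+),\quad x_j\ge0\ (j\in S_+)
\end{equation}
with $A\in\iA$, $b\in\ib$, $c\in\ic$. Each choice $(A,b,c)$ is a \emph{scenario}. We write its dual as
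\[
\max\ -b^\top y\st (A^\top y+c)_j\ge0\ (j\in S_+),\quad (A^\top y+c)_j=0\ (j\notin S_+),\quad y_i\ge0\ (i\in R_+).
\]
The three standard types of constraints are
\[
\text{(A)}\ \ \iA x=\ib,\ x\ge0;\qquad \text{(B)}\ \ \iA x\le\ib;\qquad \text{(C)}\ \ \iA x\le \ib,\ x\ge0 .
\]
A statement that names no type applies to the general form~\eqref{eq:primal}.

Let $f(A,b,c)$ and $g(A,b,c)$ be the primal and dual optimal values, taken in $[-\infty,\infty]$. Over all scenarios they form the \emph{optimal value sets} $f(\iA,\ib,\ic)$ and $g(\iA,\ib,\ic)$. These have the same finite part
\[
F:=f(\iA,\ib,\ic)\cap\R=g(\iA,\ib,\ic)\cap\R .
\]
The number $\sup F$ is the \emph{worst finite optimal value}. A \emph{gap scenario} is one with $f\ne g$, that is, with both programs infeasible. Following~\cite{NHM}, the duality gap is \emph{strongly zero} if there is no gap scenario.

\begin{definition}
A set $V\subseteq\R$ is \emph{admissible} if it is a finite union of intervals, all its boundary points are algebraic, and those boundary points that belong to $V$ are rational. The intervals may be single points or unbounded, and $V$ may be empty.
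\end{definition}

\subsection{Notations, preliminaries and state-of-the-art}

An ILP is \emph{rational} if all its interval endpoints are rational. In a \emph{vertex scenario} every coefficient is an endpoint of its interval. We write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$. A \emph{basic value} of a scenario is a number
\[
c_J^\top A_{IJ}^{-1}b_I\qquad\text{with $A_{IJ}$ square and nonsingular.}
\]
No feasibility is required here. The empty submatrix counts as nonsingular and gives the value $0$.

The infimum and supremum of $f(\iA,\ib,\ic)$ are obtained from finitely many linear programs built from the endpoints~\cite{Rohn,Range}. For rational data they are therefore rational when finite. Sufficient conditions for the optimal value set to be connected appear in~\cite{MHC}. Hlad\'ik~\cite{Worst} studied the worst finite optimal value, proved it hard to compute, and reduced it to subproblems indexed by bases. The usual conversions between the types can change $F$~\cite{Transf}. Deciding whether $F\neq\emptyset$ is NP-hard by a result of Garajov\'a and Hlad\'ik~\cite{GH}. Their paper also treats the existence of an unbounded scenario for inequality constraints and leaves type (A) open. We know of no earlier description of the sets $F$ that can occur.

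Independence of the coefficients is essential for our results. If one parameter may occur repeatedly, as in the model of~\cite{BCLL}, then minimizing $x$ subject to $x=a$ and $ax=2$, with $a\in[1,2]$, gives $F=\{\sqrt2\}$.

We work with homogeneous systems. For a matrix $M$ and index sets $R_+,S_+$, put
\begin{align*}
P(M)&=\{x: (Mx)_i\le0\ (i\in R_+),\ (Mx)_i=0\ (i\notin R_+),\ x_j\ge0\ (j\in S_+)\},\\
Q(M)&=\{y: (M^\top y)_j\ge0\ (j\in S_+),\ (M^\top y)_j=0\ (j\notin S_+),\ y_i\ge0\ (i\in R_+)\},\\
W&=\{(M,x,y): x\in P(M),\ y\in Q(M)\}.
\end{align*}
In $W$ the matrix ranges over all real matrices of the given size. On $W$ we have $0\le y^\top Mx\le0$, so all products $y_i(Mx)_i$ and $x_j(M^\top y)_j$ vanish.

\begin{proposition}[Tucker~\cite{Tucker}]\label{prop:tucker}
For every $M$ there are $\hat x\in P(M)$ and $\hat y\in Q(M)$ such that $\hat y_i-(M\hat x)_i>0$ for all $i\in R_+$ and $\hat x_j+(M^\top\hat y)_j>0$ for all $j\in S_+$.
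\end{proposition}

In this notation, the Farkas lemma and the duality theorem read as follows.

\begin{proposition}\label{prop:cert}
\begin{enumerate}[(i)]
\item A scenario $(A,b,c)$ is a gap scenario if and only if there are $x\in P(A)$ and $y\in Q(A)$ with $c^\top x<0$ and $b^\top y<0$.
\item Let $v\in\R$ and
\begin{equation}\label{eq:border}
M=\begin{pmatrix}A&-b\\ c^\top&-v\end{pmatrix},
\end{equation}
with the last row added to $R_+$ and the last column added to $S_+$. Let $x_0,y_0>0$. Then $(x,x_0)\in P(M)$ and $(y,y_0)\in Q(M)$ hold together if and only if $x/x_0$ and $y/y_0$ are primal and dual optimal solutions with value $v$.
\end{enumerate}
\end{proposition}

\subsection{Our results}

Our main result is that, for each of the three types, the sets $F$ of rational ILPs are exactly the admissible sets (Thm.~\ref{thm:main}). For type (C) we also characterize the optimal value sets with the infinite values included. The result has two halves. For arbitrary real data, each boundary point of $F$ that lies in $F$ is a basic value of a vertex scenario (Thm.~\ref{thm:vertex}). On the other hand, every real algebraic number is an unattained worst finite optimal value of a rational ILP (Thm.~\ref{thm:open}).

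For rational data, we prove that rational scenarios are dense among the gap scenarios and among the scenarios with any given rational optimal value (Thm.~\ref{thm:rational}). Thus strongly zero duality gap depends only on the rational scenarios. Theorems~\ref{thm:rational} and~\ref{thm:vertex} both follow from one perturbation theorem (Thm.~\ref{thm:alt}).

Finally, we show that the existence of an unbounded scenario is $\ER$-complete for type (A), and that such a scenario may have to be irrational (Thm.~\ref{thm:unb}). Table~\ref{tab:rational} covers all four possible outcomes for a primal--dual pair.

\begin{table}[t]
\centering
\begin{tabular}{lcccl}
\toprule
Outcome of a scenario & (A) & (B) & (C) & Reference\\
\midrule
both programs feasible & yes & yes & yes & Thm.~\ref{thm:rational}\\
both programs infeasible & yes & yes & yes & Thm.~\ref{thm:rational}\\
primal unbounded & no & yes & yes & Section~\ref{sec:unb}\\
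dual unbounded & yes & no & yes & Section~\ref{sec:unb}\\
\bottomrule
\end{tabular}
\caption{If an outcome occurs in a rational ILP, must it occur in a rational scenario?}\label{tab:rational}
\end{table}

\section{Perturbations of a Primal--Dual Pair}

A \emph{position} of a matrix is a pair $e=(i,j)$ of a row and a column.

\begin{definition}
Let $E$ be a set of positions of $M$. A position $(i,j)\in E$ is \emph{pinned} if there is a nonsingular submatrix $M_{IJ}$, with $i\notin I$ and $j\notin J$, such that $(i,j)$ is the only position of $E$ in $(I\cup\{i\})\times(J\cup\{j\})$ and
\[
M_{ij}=M_{iJ}M_{IJ}^{-1}M_{Ij}.
\]
\end{definition}

A pinned entry is thus a rational function of entries outside $E$.

\begin{theorem}\label{thm:alt}
Let $U$ be a relatively open subset of $W$, let $(M,x,y)\in U$, and let $E$ be a set of positions. At least one of the following holds.
\begin{enumerate}[(i)]
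\item Every position in $E$ is pinned.
\item There are a nonempty set $C\subseteq E$ and a smooth curve $(M(t),x(t),y(t))\in U$, defined for $t$ near $0$, such that $M(0)=M$, the entries outside $C$ are constant, and $M_e'(0)\ne0$ for every $e\in C$.
\end{enumerate}
\end{theorem}

In (ii) the vectors $x(0),y(0)$ may differ from $x,y$. The proof examines the differential of a coordinatewise (Hadamard) product of the two kernels of $M$. Identity~\eqref{eq:kernel} below can also be read off from Bernstein's description of the algebraic matroid of such a product~\cite{Bernstein}, see also~\cite{ADT}. We prove it directly.

\begin{proof}
We may assume $E\neq\emptyset$.

\emph{Step 1: reduction to equations.}
Add to $(x,y)$ a small positive multiple of the pair from Proposition~\ref{prop:tucker}. The triple stays in $U$ and now satisfies the strict inequalities of that proposition. Let $R$ consist of the rows outside $R_+$ and the rows with $y_i>0$. Let $S$ consist of the columns outside $S_+$ and the columns with $x_j>0$. By complementarity,
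\begin{equation}\label{eq:active}
M_{RS}\,x_S=0,\qquad M_{RS}^\top\, y_R=0,\qquad x_j=0\ (j\notin S),\qquad y_i=0\ (i\notin R).
\end{equation}
All other conditions defining $W$ hold as strict inequalities. Hence every nearby triple satisfying~\eqref{eq:active} lies in $U$.

If some $e\in E$ is outside $R\times S$, we vary this entry alone and obtain (ii). Otherwise it suffices to prove the theorem for $M_{RS}$ and the two equations in~\eqref{eq:active}. So from now on $R_+=S_+=\emptyset$, and
\[
x\in X:=\ker M,\qquad y\in Y:=\ker M^\top .
\]
For a position $e=(i,j)$ and vectors $\xi\in X$, $\eta\in Y$, we write $\xi_e:=\xi_j$ and $\eta_e:=\eta_i$.

\emph{Step 2: a generic pair.}
Suppose that $(i,j)\in E$ and $\eta_i=0$ for all $\eta\in Y$. Then the $i$th unit vector lies in $Y^\perp=\im M$; write it as $Mz$. Add $t$ to the entry $M_{ij}$, and put
\[
x(t)=x-\frac{t\,x_j}{1+t z_j}\,z,\qquad y(t)=y.
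\]
Then $M(t)x(t)=0$ and $M(t)^\top y(t)=0$, which gives (ii). The case that $\xi_j=0$ for all $\xi\in X$ is symmetric. Assume that neither case occurs.

For $C\subseteq E$ define the linear map
\[
L^C_{x,y}:X\times Y\to\R^C,\qquad (\xi,\eta)\mapsto(y_e\xi_e+x_e\eta_e)_{e\in C}.
\]
We perturb $(x,y)$ within $X\times Y$, keeping the triple in $U$, so that $x_ey_e\neq0$ for all $e\in E$ and each map $L^C_{x,y}$ has the largest rank it attains on $X\times Y$. This is possible because only the zeros of finitely many nonzero polynomials have to be avoided.

\emph{Step 3: if $L^E_{x,y}$ is onto, then (i) holds.}
Fix $e=(i,j)\in E$, and put $E'=E\setminus\{e\}$,
\[
X_0=\{\xi\in X:\xi_j=0\},\qquad Y_0=\{\eta\in Y:\eta_i=0\}.
\]
Any vector in $\R^E$ with zero $e$th coordinate has a preimage $(\xi,\eta)$. Subtracting a multiple of $(x,-y)\in\ker L^E_{x,y}$, we arrange $\xi_j=0$, and then also $\eta_i=0$. Thus $L^{E'}_{x,y}$ maps $X_0\times Y_0$ onto $\R^{E'}$.

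Write this restricted map in bases of $X_0$ and $Y_0$, choose a nonzero minor of order $|E'|$, and take its Laplace expansion along the columns belonging to $X_0$. A nonzero term yields a partition $E'=E_1\cup E_2$ such that
\[
X_0\to\R^{E_1},\ \xi\mapsto(\xi_h)_{h\in E_1},\qquad
Y_0\to\R^{E_2},\ \eta\mapsto(\eta_h)_{h\in E_2}
\]
are both onto. So there are $\xi\in x+X_0$ vanishing on $E_1$ and $\eta\in y+Y_0$ vanishing on $E_2$. They satisfy $\xi_j\ne0$ and $\eta_i\ne0$.

Let $N$ be the submatrix of $M$ whose rows form the support of $\eta$ and whose columns form the support of $\xi$. It contains $e$ and no other position of $E$. Since $M\xi=0$, column $j$ of $N$ is a combination of its other columns. Since $M^\top\eta=0$, row $i$ is a combination of its other rows. Deleting both therefore preserves the rank, so $N$ has a nonsingular submatrix $M_{IJ}$ of order $\operatorname{rank}N$ with $i\notin I$ and $j\notin J$. Bordering it by row $i$ and column $j$ gives a singular matrix. Its Schur complement $M_{ij}-M_{iJ}M_{IJ}^{-1}M_{Ij}$ vanishes, and $e$ is pinned.

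\emph{Step 4: if $L^E_{x,y}$ is not onto, then (ii) holds.}
Choose an inclusion-minimal $C\subseteq E$ such that $L:=L^C_{x,y}$ is not onto. By minimality, $\im L$ is a hyperplane $\gamma^\perp$ with $\gamma_e\ne0$ for every $e\in C$. Let $X_C$ and $Y_C$ be the subspaces of $X$ and $Y$ given by $\xi_e=0$ and by $\eta_e=0$ for all $e\in C$, respectively. We claim that
\begin{equation}\label{eq:kernel}
\ker L=\R\,(x,-y)\oplus(X_C\times Y_C).
\end{equation}

The sum is clearly direct and contained in $\ker L$. Conversely, let $(\xi,\eta)\in\ker L$. Then $\xi_e=\pi_ex_e$ and $\eta_e=-\pi_ey_e$ for some $\pi\in\R^C$. Take any $(\xi',\eta')\in X\times Y$ and put $L'=L^C_{\xi',\eta'}$. By Step~2, the rank of $L+tL'=L^C_{x+t\xi',\,y+t\eta'}$ never exceeds the rank of $L$. This forces $L'(\xi,\eta)\in\im L$. Indeed, for small $t\ne0$ the image of $L+tL'$ contains both $L'(\xi,\eta)$ and a small perturbation of a basis of $\im L$. Now
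\[
L'(\xi,\eta)_e=\pi_e(x_e\eta'_e-y_e\xi'_e)=\pi_e\,L(-\xi',\eta')_e .
\]
Hence coordinatewise multiplication by $\pi$ maps $\gamma^\perp$ into itself, and so $(\pi_e\gamma_e)_{e\in C}$ is a multiple of $\gamma$. As no $\gamma_e$ is zero, all $\pi_e$ equal one number $\pi_0$. Then $(\xi,\eta)-\pi_0(x,-y)\in X_C\times Y_C$, which proves~\eqref{eq:kernel}.

For $a\in\R^C$ let $\Delta(a)$ be the matrix with entries $a_e$ on $C$ and zeros elsewhere. For arbitrary vectors $x',y'$ define
\[
\Phi(a,x',y')=\bigl((M+\Delta(a))^\top y',\ (M+\Delta(a))x'\bigr),\qquad
Z(x',y')=\R\,(x',-y')+(X_C\times Y_C).
\]
The matrix $M+\Delta(a)$ annihilates $X_C$, and its transpose annihilates $Y_C$. The scalar product of $\Phi(a,x',y')$ with $(x',-y')$ also vanishes. Therefore
\begin{equation}\label{eq:orth}
\Phi(a,x',y')\perp Z(x',y')\qquad\text{for all }a,x',y'.
\end{equation}
The differential of $\Phi$ at $(0,x,y)$ is
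\[
D(\dot a,\dot x,\dot y)=\bigl(M^\top\dot y+\Delta(\dot a)^\top y,\ M\dot x+\Delta(\dot a)x\bigr).
\]
A pair $(\xi,\eta)$ is orthogonal to $\im D$ exactly when $\xi\in X$, $\eta\in Y$ and $L(\xi,\eta)=0$. By~\eqref{eq:kernel}, $(\im D)^\perp=Z(x,y)$.

Let $\Pi$ be the orthogonal projection onto $\im D$. For $(x',y')$ near $(x,y)$ we have $Z(x,y)\cap Z(x',y')^\perp=\{0\}$, because the matrix of scalar products of the two natural bases stays nonsingular. By~\eqref{eq:orth}, the equations $\Pi\Phi=0$ and $\Phi=0$ are then equivalent near $(0,x,y)$. The map $\Pi\Phi$ into $\im D$ has a surjective differential at this point. By the implicit function theorem, the zero set of $\Phi$ is locally a smooth manifold with tangent space $\ker D$.

Finally, $\gamma\perp\im L$ says that $\Delta(\gamma)^\top y\in X^\perp=\im M^\top$ and $\Delta(\gamma)x\in Y^\perp=\im M$. So $\ker D$ contains a vector $(\gamma,\dot x,\dot y)$. A curve in the manifold with this tangent vector satisfies (ii).
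\end{proof}

\section{Rational Scenarios and Duality Gap}

Theorem~\ref{thm:alt} lets us round the coefficients one at a time, much as a feasible point of a linear program is moved to a basic one.

\begin{lemma}\label{lem:dense}
Let all endpoints of an interval matrix $\iM$ lie in a field $K\subseteq\R$. Then the triples with entries in $K$ are dense in $\{(M,x,y)\in W: M\in\iM\}$.
\end{lemma}

\begin{proof}
Let $U\subseteq W$ be relatively open and contain a triple with $M\in\iM$. Among such triples in $U$, choose one for which $E=\{e:M_e\notin K\}$ has the fewest elements. The entries in $E$ are interior to their intervals.

Suppose $E\ne\emptyset$. A pinned entry would belong to $K$, so case (ii) of Theorem~\ref{thm:alt} holds. For small $t$ we have $M(t)\in\iM$, and $t$ can be chosen so that one entry in $C$ is rational. The entries outside $E$ do not change. This contradicts the choice of $E$.

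Thus $M$ has entries in $K$. The cones $P(M)$ and $Q(M)$ are then generated by finitely many vectors over $K$, so their points over $K$ are dense in them.
\end{proof}

\begin{theorem}\label{thm:rational}
The following hold for every rational ILP.
\begin{enumerate}[(i)]
\item Every gap scenario is a limit of rational gap scenarios.
\item Every scenario with a finite optimal value $v$ is a limit of scenarios with entries in $\Q(v)$ and the same optimal value.
\item Rational tuples are dense among the tuples $(A,b,c,x,y)$ formed by a scenario and its primal and dual optimal solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $x,y$ from Proposition~\ref{prop:cert}(i). Approximate $(A,x,y)$ using Lemma~\ref{lem:dense}, and approximate $b,c$ by rational vectors in $\ib,\ic$. The two strict inequalities persist.

For (ii), apply the lemma with $K=\Q(v)$ to the matrices~\eqref{eq:border}, with the corner entry fixed at $-v$. The conditions $x_0,y_0>0$ persist, so Proposition~\ref{prop:cert}(ii) applies to the approximating triples. For (iii), do the same with $K=\Q$, letting the corner entry range over an interval with rational endpoints that contains $-v$.
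\end{proof}

\begin{corollary}
A rational ILP has strongly zero duality gap if and only if all its rational scenarios have zero duality gap. Moreover, rational points are dense in the set of all optimal solutions of all its scenarios.
\end{corollary}

Theorem~\ref{thm:rational} does not bound the size of the rational scenario. Under a closedness assumption we also obtain the short certificate discussed in~\cite[Section~3.2]{NHM}.

\begin{proposition}
Let $G$ be the set of matrices $A$ that occur in gap scenarios of a rational ILP. If $G$ is nonempty and closed, then there is a rational gap scenario of polynomial bit size.
\end{proposition}

\begin{proof}
Let $A$ be the lexicographically greatest element of the compact set $G$, and take $b,c,x,y$ as in Proposition~\ref{prop:cert}(i). By minimizing $b^\top y$ and $c^\top x$, we may take $b$ and $c$ to be vertices of $\ib$ and $\ic$. Apply Theorem~\ref{thm:alt} with $U$ given by $b^\top y<0$ and $c^\top x<0$, and with $E$ the set of positions where $A$ is not at an endpoint. In case (ii), one direction of the curve would increase $A$ lexicographically within $G$. So all entries in $E$ are pinned by endpoints, and Cramer's rule bounds their size.
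\end{proof}

\section{Optimal Value Set Characterization}

\subsection{Attained boundary points}

\begin{theorem}\label{thm:vertex}
For any ILP with real data, every boundary point of $F$ that belongs to $F$ is a basic value of a vertex scenario.
\end{theorem}

\begin{proof}
Let $v$ be such a point. Let $\iM$ be the interval matrix of the form~\eqref{eq:border} with the interval $[-v-1,-v+1]$ in the corner position $e_0$. Let $U\subseteq W$ be given by $x_0,y_0>0$, and let $K$ be the countable field generated by $v$ and the endpoints.

Since $v\in F$, there are triples in $U$ with $M\in\iM$ and $M_{e_0}=-v$. Choose such a triple together with a set $T$ of positions whose entries are algebraically independent over $K$, so that $|T|$ is as large as possible. Let $E$ consist of the positions outside $T$ whose entries are not endpoints. Then $e_0\in E$.

Suppose that case (ii) of Theorem~\ref{thm:alt} holds. For small $t$ we have $M(t)\in\iM$, hence $-M_{e_0}(t)\in F$. If $e_0\in C$, these values fill a neighbourhood of $v$, which is impossible. If $e_0\notin C$, take any $e\in C$. The entry $M_e(t)$ runs through an interval, while the entries in $T\cup\{e_0\}$ stay fixed. Only countably many numbers are algebraic over $K(M_h:h\in T)$. For a suitable $t$ we can therefore add $e$ to $T$, contradicting maximality.

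So $e_0$ is pinned. This gives a nonsingular submatrix $A_{IJ}$ with
\begin{equation}\label{eq:basic}
v\det A_{IJ}=c_J^\top\operatorname{adj}(A_{IJ})\,b_I ,
\end{equation}
where each entry of $A_{IJ},b_I,c_J$ is an endpoint or has its position in $T$. Regard the entries in $T$ as indeterminates. By algebraic independence, \eqref{eq:basic} is a polynomial identity over $K$.

The polynomial $\det A_{IJ}$ is nonzero and affine in each indeterminate, and the intervals at the positions of $T$ have positive length. Hence it is nonzero for some choice of their endpoints. Make this choice, and move the coefficients in $E\setminus\{e_0\}$ to arbitrary endpoints. In the resulting vertex scenario, $v=c_J^\top A_{IJ}^{-1}b_I$.
\end{proof}

\begin{corollary}\label{cor:size}
For a rational ILP, each boundary point of $F$ that belongs to $F$ is rational and has polynomial bit size. This applies to every isolated optimal value, and to the best and the worst finite optimal value whenever they are attained.
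\end{corollary}

One cannot replace ``basic value'' by ``optimal value'' in Theorem~\ref{thm:vertex}. Minimizing $x$ subject to $x=[0,2]$ and $x\le1$ gives $F=[0,1]$, but no vertex scenario has optimal value $1$.

\subsection{Unattained boundary points}

Three interval coefficients already suffice to make the worst finite optimal value irrational.

\begin{example}\label{ex:golden}
Minimize $s$ over $s,w,z_1,z_2\ge0$ subject to
\[
s\ge1,\quad w\le s+1,\quad z_1\le[0,1]\,s,\quad z_2\le[0,1]\,w,\quad z_1,z_2\le1,\quad s-z_1-z_2\le[-1,0].
\]
We claim that $F=[1,\alpha)$, where $\alpha=(1+\sqrt5)/2$ is the positive solution of $1/s+1/(s+1)=1$.

For $1\le v<\alpha$, choose the three coefficients as $1/v$, $1/(v+1)$ and $v-2$. Then $s=v$ is feasible, and the constraints imply $(1-\frac1v-\frac1{v+1})(s-v)\le0$, that is, $s\ge v$. Conversely, suppose that some scenario has a feasible point with $s\ge\alpha$. Multiply $s,z_1$ by $1/s$ and $w,z_2$ by $2/(s+1)$. The left side of the last constraint decreases by $(s-1)(1-\frac{z_1}s-\frac{z_2}{s+1})\ge0$. So the new point is feasible, and the optimal value is $1$.
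\end{example}

For a general algebraic number we need partial fractions whose numerators have both signs. An auxiliary variable allows us to make them positive.

\begin{theorem}\label{thm:open}
Let $\alpha$ be a real algebraic number of degree $n$, and let $\varepsilon>0$. There are a rational $\rho\in(\alpha-\varepsilon,\alpha)$ and a rational type (C) ILP, with $n+1$ intervals of positive length, such that $F=[\rho,\alpha)$.
\end{theorem}

\begin{proof}
A rational constant can be added to the objective by means of a variable fixed at $1$, so we may assume $\alpha>0$. Let $p$ be the minimal polynomial of $\alpha$, with its sign chosen so that $p'(\alpha)<0$. Write
\[
\varphi(s):=\frac{p(s)}{(s+1)\cdots(s+n)}=r_0+\sum_{k=1}^n\frac{r_k}{s+k},\qquad r_0,\dots,r_n\in\Q .
\]
Then $\varphi(\alpha)=0$ and $\varphi'(\alpha)=-\sum_k r_k/(\alpha+k)^2<0$. Choose rational numbers $\mu_k>-r_k/(\alpha+k)$ so close to these bounds that $\sum_k\mu_k/(\alpha+k)<0$. Put
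\[
h_k(t)=r_k+\mu_k(t+k),\qquad \kappa=\sum_{k=1}^n\mu_k-r_0,\qquad H(s,t)=\sum_{k=1}^n\frac{h_k(t)}{s+k}.
\]
Then $h_k(\alpha)>0$ and $H(s,s)=\kappa+\varphi(s)$. Choose rational numbers $\rho,\sigma$ with $\max\{0,\alpha-\varepsilon\}<\rho<\alpha<\sigma$ such that
\[
h_k(s)>0,\qquad \varphi'(s)<0,\qquad \sum_k\frac{\mu_k}{s+k}<0\qquad\text{for all }s\in[\rho,\sigma].
\]
The last inequality says that $H(s,t)$ decreases in $t$. Let $B$ be a rational upper bound on all $h_k(v)/(v+k)$ and on $|\kappa v-\sum_kh_k(v)|$ for $v\in[\rho,\sigma]$. The ILP minimizes $s$ over $s,t,w_k,z_k\ge0$ subject to
\begin{gather*}
\rho\le s\le t\le\sigma,\qquad \kappa s-\sum_k z_k\le[-B,B],\\
w_k\le s+k,\qquad z_k\le[0,B]\,w_k,\qquad z_k\le h_k(t)\qquad(k=1,\dots,n).
\end{gather*}

Let $v\in[\rho,\alpha)$. Select the coefficients $d_k=h_k(v)/(v+k)$ from $[0,B]$, and the right-hand side $\kappa v-\sum_kh_k(v)$ from $[-B,B]$. The point $s=t=v$, $w_k=v+k$, $z_k=h_k(v)$ is feasible. Every feasible point satisfies
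\[
\kappa s-\sum_kd_k(s+k)\le\kappa v-\sum_kd_k(v+k).
\]
Since $\kappa-\sum_kd_k=-\varphi(v)<0$, this means $s\ge v$. Thus $v\in F$.

Conversely, suppose that some scenario has a feasible point with $s\ge\alpha$. Then
\begin{equation}\label{eq:slope}
\sum_k\frac{z_k}{s+k}\le H(s,t)\le H(s,s)=\kappa+\varphi(s)\le\kappa .
\end{equation}
Replace $s$ by $\rho$, keep $t$, and multiply $w_k$ and $z_k$ by $(\rho+k)/(s+k)\in(0,1)$. The quantity $\kappa s-\sum_kz_k$ decreases by
\[
(s-\rho)\Bigl(\kappa-\sum_k\frac{z_k}{s+k}\Bigr),
\]
which is nonnegative by~\eqref{eq:slope}. The other constraints are preserved as well. So this scenario has optimal value $\rho$. It follows that all finite optimal values lie in $[\rho,\alpha)$.
\end{proof}

Placing independent programs side by side adds their sets $F$. With $3n$ intervals, the worst finite optimal value can therefore be the sum of the square roots of $n$ distinct primes, which has degree $2^n$.

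\subsection{Full characterization}

\begin{lemma}\label{lem:union}
Given finitely many rational type (C) ILPs, there is a rational type (C) ILP whose optimal value set is the union of theirs together with $-\infty$.
\end{lemma}

\begin{proof}
Let the given data be $(\iA^k,\ib^k,\ic^k)$, and let $\mathbf 1$ be the vector of ones. Minimize $\tau$ subject to
\[
\iA^kx^k-u_k\mathbf 1\le\ib^k,\qquad (\ic^k)^\top x^k-u_k\le\tau,\qquad [0,1]\,u_k\le0,\qquad x^k,u_k\ge0
\]
for all $k$. No interval multiplies $\tau$, so $\tau$ can be written as a difference of nonnegative variables.

Fix a scenario, let $\theta_k$ be the coefficient selected from $[0,1]$, and let $f_k$ be the optimal value of the $k$th given program. If $\theta_k>0$, then $u_k=0$, and the $k$th block is solvable exactly when $\tau\ge f_k$. If $\theta_k=0$, the block is solvable for every $\tau$. The optimal value is therefore $\max\{f_k:\theta_k>0\}$, with $\max\emptyset=-\infty$.
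\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item The set $F$ of every rational ILP is admissible. Conversely, for each of the types (A), (B) and (C), every admissible set is the set $F$ of a rational ILP of that type.
\item A set $\Sigma\subseteq[-\infty,\infty]$ is the optimal value set of a rational type (C) ILP if and only if $\Sigma$ has a least and a greatest element and $\Sigma\cap\R$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:cert}(ii), $F$ is a projection of a set defined by polynomial equations and inequalities over $\Q$. By the Tarski--Seidenberg theorem~\cite{BPR}, $F$ is itself described by sign conditions on finitely many polynomials over $\Q$. So it is a finite union of intervals with algebraic boundary points. By Corollary~\ref{cor:size} it is admissible.

For the converse we use type (C). Its sets $F$ can be translated by rational numbers, as noted above. They can also be negated: the type (C) program $\min b^\top y$ subject to $-A^\top y\le c$, $y\ge0$ has a finite value exactly when $f(A,b,c)$ is finite, and that value is $-f(A,b,c)$. The following sets occur as $F$:
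\begin{itemize}
\item $[\rho,\sigma]$ for rational $\rho\le\sigma$, by minimizing $[\rho,\sigma]\,x$ subject to $1\le x\le1$;
\item $[1,\infty)$, by minimizing $x\ge0$ subject to $[-1,0]\,x\le-1$;
\item arbitrarily short intervals $[\rho,\alpha)$ with any given algebraic $\alpha$ and rational $\rho$, by Theorem~\ref{thm:open}.
\end{itemize}
An admissible set $V$ is a finite union of rational translates of such sets and of their negatives. To see this, cut a short piece off each finite open end of each component. What remains consists of closed intervals whose finite ends are rational.

Apply Lemma~\ref{lem:union} to the corresponding programs together with one infeasible program. We obtain a type (C) ILP with optimal value set
\begin{equation}\label{eq:all}
V\cup\{-\infty,\infty\}.
\end{equation}
Adding slack variables gives type (A), and writing the sign conditions as rows gives type (B). Neither operation changes the value of any scenario.

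(ii) For type (C), the function $f$ is nondecreasing in the entries of $A$ and $c$ and nonincreasing in those of $b$. Its least and greatest values are thus attained at $(\underline A,\overline b,\underline c)$ and $(\overline A,\underline b,\overline c)$. With (i), this proves necessity.

Conversely, let $\ell$ and $u$ be the least and the greatest element of $\Sigma$, and let $V=\Sigma\cap\R$ be admissible. The cases $\Sigma=\{\infty\}$ and $\Sigma=\{-\infty\}$ are trivial, so assume $\ell<\infty$ and $u>-\infty$. If $\ell$ or $u$ is finite, it is a boundary point of $V$ lying in $V$, hence rational. Start with a program whose optimal value set is~\eqref{eq:all}.

If $u$ is finite, replace the program by
\[
\min\ \ic^\top x+u(1-\lambda)\st \iA x-\lambda\ib\le0,\quad \lambda\le1,\quad x,\lambda\ge0 .
\]
A finite value $v$ becomes $\min_{0\le\lambda\le1}(\lambda v+(1-\lambda)u)=v$, and $-\infty$ stays $-\infty$. An infeasible scenario forces $\lambda=0$ and gets the value $u$ or $-\infty$. The optimal value set is now $V\cup\{-\infty\}$.

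If $\ell$ is finite, we then minimize a new variable that is bounded below by $\ell$ and by the current objective. This replaces each value $v$ by $\max\{v,\ell\}$. Neither step duplicates an interval, and the resulting optimal value set is $\Sigma$.
\end{proof}

\section{Unbounded Scenarios and Computational Complexity}\label{sec:unb}

For types (B) and (C), an unbounded scenario can be replaced by a vertex scenario; this is the orthant argument of~\cite{GH}. An unbounded ray eventually stays in one closed orthant. Put column $j$ of $A$ and $c_j$ at their lower endpoints if $x_j\ge0$ on this orthant, and at their upper endpoints otherwise. With $b=\overline b$, the tail of the ray stays feasible and its objective values do not increase.

For type (A), the certificate consists of a point and a ray, which are two vectors on the \emph{same} side of the matrix. Theorem~\ref{thm:alt} does not cover this situation, and the analogue of Theorem~\ref{thm:rational} is false.

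The class $\ER$ consists of the problems reducible in polynomial time to solvability of polynomial equations and inequalities with integer coefficients over $\R$. It contains NP. Abrahamsen, Adamaszek and Miltzow~\cite[Theorem~7]{AAM} proved that the following problem, ETR-INV, is $\ER$-complete: decide whether a system of equations of the forms $\zeta_i=1$, $\zeta_i+\zeta_j=\zeta_k$ and $\zeta_i\zeta_j=1$ has a solution $\zeta\in[\frac12,2]^n$.

\begin{theorem}\label{thm:unb}
Deciding whether a rational type (A) ILP has an unbounded scenario is $\ER$-complete. There is a rational type (A) ILP that has an unbounded scenario but no rational unbounded scenario.
\end{theorem}

\begin{proof}
An unbounded scenario exists exactly when $Ax=b$, $Az=0$, $x,z\ge0$, $c^\top z<0$ is solvable with $A\in\iA$, $b\in\ib$, $c\in\ic$. So the problem is in $\ER$.

Take an instance of ETR-INV. Let $\id=[\frac12,2]$, with every occurrence of $\id$ selected independently. Minimize $-u$ over nonnegative variables $u,w_0,r_i,q_i,w_i$, where $i=1,\dots,n$, subject to
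\begin{gather}
r_i=\id,\qquad q_i=\id\,u,\qquad w_0=u+1,\qquad w_i=q_i+1,\label{eq:def}\\
\id\,w_0=q_i+r_i.\label{eq:copy}
\end{gather}
For each equation $\zeta_i=1$ add $r_i=1$. For each equation $\zeta_i+\zeta_j=\zeta_k$ add $r_i+r_j=r_k$. For each equation $\zeta_i\zeta_j=1$ add
\begin{equation}\label{eq:inv}
\id\,w_j=u+r_i .
\end{equation}

In a fixed scenario, \eqref{eq:def} gives $r_i=\zeta_i$ and $q_i=a_iu$ for some numbers $\zeta_i,a_i\in\id$. All variables are thus affine functions of $u$, nonnegative for $u\ge0$. The scenario is unbounded exactly when the remaining equations hold for arbitrarily large $u$, that is, identically in $u$.

Equation~\eqref{eq:copy} reads $a'(u+1)=a_iu+\zeta_i$. It is an identity exactly when $a'=a_i=\zeta_i$. Given this, \eqref{eq:inv} reads $a''(\zeta_ju+1)=u+\zeta_i$. It is an identity exactly when $a''=\zeta_i$ and $\zeta_i\zeta_j=1$. Hence the unbounded scenarios correspond bijectively to the solutions $\zeta$ of the instance, which proves hardness.

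The instance $\zeta_1=1$, $\zeta_1+\zeta_2=\zeta_3$, $\zeta_2\zeta_3=1$ has exactly one solution in $[\frac12,2]^3$, and there $\zeta_3=(1+\sqrt5)/2$. This gives the second statement.
\end{proof}

Consequently, strong boundedness for type (A), the case left open in~\cite{GH}, is complete for the universal theory of the reals. Types (A) and (B) are dual to each other and type (C) is self-dual, so Table~\ref{tab:rational} is now fully proved.

Strongly zero duality gap implies $f(\iA,\ib,\ic)=g(\iA,\ib,\ic)$, but is not implied by it~\cite{NHM}. We can now say how hard it is to test this equality.

\begin{corollary}
Deciding whether $f(\iA,\ib,\ic)=g(\iA,\ib,\ic)$ is $\ER$-hard for types (A) and (B). For type (C) it takes polynomial time.
\end{corollary}

\begin{proof}
Consider the ILP from the last proof. If every $\id$ is set to $1$, the homogeneous system has a nonnegative solution with $u=1$. The dual is then infeasible, so $-\infty\in g(\iA,\ib,\ic)$. Now change the coefficient in~\eqref{eq:copy} for $i=1$ to $2$. The constraints force $u=-1$, and their homogeneous version forces $u=0$. So the primal is infeasible and the dual is feasible, and $\infty$ belongs to both value sets. The sets are therefore equal exactly when there is an unbounded scenario. This proves hardness for type (A), and dualizing gives type (B).

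For type (C), the functions $f$ and $g$ are monotone in the same directions. Both take their least values at $(\underline A,\overline b,\underline c)$ and their greatest values at $(\overline A,\underline b,\overline c)$. As the finite parts of the value sets agree, the sets are equal exactly when $f=g$ in these two scenarios.
\end{proof}

\section{Conclusions}

The sets of finite optimal values of rational interval linear programs are exactly the admissible sets, whichever type is used. Their attained boundary points come from bases of vertex scenarios, while their unattained boundary points are arbitrary algebraic numbers. A finite optimum and a nonzero duality gap can always be exhibited by rational scenarios. Unboundedness under equality constraints cannot.

The following questions remain.
\begin{enumerate}[-]
\item Which sets are optimal \emph{solution} sets of rational ILPs? By Theorem~\ref{thm:rational}, their rational points must be dense.
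\item What is the complexity of deciding whether the worst finite optimal value is attained?
\end{enumerate}

\end{document}
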